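# Mixing made necessary: Lower bounds for online multiclass logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary logistic regression, logarithmic regret without an exponential constant in the norm bound $B$ does not require averaging models. The AIOLI algorithm predicts with a single parameter, refitted with virtual labels once the input is known. Jézéquel, Gaillard and Rudi (2021) asked whether it extends directly to $K\ge3$ classes, for which they average about $n^3$ models per round.

We show that it does not, and we measure how much averaging is needed. Consider forecasters that see the input and then mix $m$ models whose past loss is within $\tau$ of the best. For $m=1$ and $K\ge3$, the minimax regret is, up to logarithmic factors, $Bn/\tau$ when $\tau\ll(B^2n)^{1/3}$, and it drops abruptly to $B\sqrt{n/\tau}$ beyond this threshold. For $2\le m\le K-2$ it is linear in $B$. A regret $O(\log(Bn))$ requires exactly $K-1$ models.

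## 1 Introduction

Online logistic regression is a game of $n$ rounds. In round $t$, a forecaster is shown an input $x_t\in\mathbb R^d$, announces a distribution $\hat p_t$ over $K$ classes, and then sees the label $y_t$. Apart from the condition $\|x_t\|\le1$, the data are arbitrary. The forecaster is judged by its regret
$$R_n=\sum_{t=1}^n-\log \hat p_{t,y_t}-\min_{\|W\|\le B}\sum_{t=1}^n\ell(Wx_t,y_t),$$
where $W\in\mathbb R^{K\times d}$, $\ell(z,y)=-\log\sigma(z)_y$ and $\sigma(z)_y=e^{z_y}/\sum_ke^{z_k}$.

A proper forecaster commits to a matrix before seeing $x_t$. Hazan et al. (2014) showed that this costs $\Omega(\sqrt{Bn})$ unless $n$ is exponential in $B$. Two ways around their bound are known.

The first is to mix many models. The aggregating forecaster has regret $O(dK\log(Bn))$ (Kakade and Ng, 2004; Foster et al., 2018). In the binary case it can be run in time $\tilde O(B^3n^5)$ (Di Gennaro et al., 2026). The Gaussian Aggregating Forecaster (GAF) of Jézéquel et al. (2021) replaces the posterior by a Gaussian and averages about $n^3$ samples from it. Its regret is $O(B^2+B\log n)$ for fixed $d$ and $K$.

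The second is to keep one model but let it depend slightly on $x_t$, as Vovk (2001) and Azoury and Warmuth (2001) did for least squares. For two classes, AIOLI (Jézéquel et al., 2020) appends $x_t$ to the data with both labels and obtains $O(dB\log(Bn))$. Jézéquel et al. (2021) could not analyze its natural multiclass extensions and left the question open. Agarwal et al. (2022) showed that the binary proof technique breaks down with three classes. They recovered a regret $O(dK(B+\log K)\log n)$ with FOLKLORE, whose regularizer has an additional history-dependent linear term.

These works do not decide whether virtual labels themselves fail or only their analysis. To our knowledge, existing polynomial lower bounds (Hazan et al., 2014; Marsden et al., 2021) require the parameter to be fixed before the input is seen. Without covariates, Grünwald and Kotłowski (2010) showed that plug-in forecasts from a misspecified exponential family can have a suboptimal constant in front of $\log n$.

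| Number of models | $1$, with $\tau\ll(B^2n)^{1/3}$ | $1$, with $\tau\gg(B^2n)^{1/3}$ | $2,\dots,K-2$ | $K-1$ or more |
|---|---|---|---|---|
| Minimax regret | $\tilde\Theta(Bn/\tau)$ | $\tilde\Theta(B\sqrt{n/\tau})$ | $\tilde\Theta(B)$ | $O(\log(Bn))$ |

*Table 1: Regret of mixtures of models that fit the past within $\tau$. Here $K\ge3$ and $d\ge2K$ are fixed, $B\gtrsim\log n$, and $B\log n\lesssim\tau\le n^{0.99}$. The notation $\tilde\Theta$ hides powers of $\log n$.*

**Contributions** Theorem 1 determines the regret attainable with one model that is chosen after seeing the input and nearly minimizes the past loss. With a slack $\tau$ of order $B$, the regret is linear in $n$ for three classes, although it is logarithmic for two.

Theorem 2 treats algorithms that work with surrogate losses. It implies that the direct extension of AIOLI has regret $\tilde\Omega(\sqrt n)$ when $B\asymp\log n$. No other regularizer with polylogarithmic Lipschitz constant repairs it.

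Theorem 4 treats mixtures of several models and completes Table 1. All the lower bounds rest on one observation: with three classes, past data can fix the *sum* of two log-odds at a new input while leaving their difference free.

## 2 Setting

**Setting and notation** Matrices carry the Frobenius norm, and $\Theta_r$ is the centered ball of radius $r$. We write $L_t(W)=\sum_{s\le t}\ell(Wx_s,y_s)$ and $L_t^*=\min_{\Theta_B}L_t$. The *$\tau$-leaders* of round $t$ form the likelihood-ratio region
$$\mathcal C_t(\tau)=\{W\in\mathbb R^{K\times d}:\ L_{t-1}(W)\le L_{t-1}^*+\tau\}.$$

An *$(m,\tau)$-forecaster* observes $x_t$, selects $W^{1},\dots,W^{m}\in\mathcal C_t(\tau)$, and outputs a convex combination of the vectors $\sigma(W^{i}x_t)$. It may randomize, leave $\Theta_B$, and use unlimited computation. Some restriction on the matrices is needed, because a single unconstrained matrix can produce any positive forecast at a nonzero input.

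Let $\mathcal R_n(m,\tau)$ be the infimum over these forecasters of the supremum of $\mathbb E R_n$ over fixed data sequences. It is non-increasing in $m$ and $\tau$.

**Assumptions** Throughout, we assume
$$60K\log(nK)\le B\le n .$$
This places us in the regime where a factor $e^B$ is prohibitive. The positive constants $c$ and $C$ depend only on $d$ and $K$.

## 3 One model: lower and upper bounds

**Theorem 1.** *Let $K\ge3$ and $d\ge5$.*

*(i) If $B\le\tau\le cn$, then*
$$\mathcal R_n(1,\tau)\ge cB\sqrt{\frac n\tau},\qquad\text{and}\qquad \mathcal R_n(1,\tau)\ge c\,\frac{Bn}{\tau}\quad\text{when }\tau^3\le cB^2n .$$

*(ii) If $CB\le\tau\le n$, then*
$$\mathcal R_n(1,\tau)\le C\Big(\frac{Bn}\tau+\tau\log n\Big),\qquad\text{and}\qquad \mathcal R_n(1,\tau)\le CB\sqrt{\frac n\tau}\,\log^2n\quad\text{when }\tau^3\ge CB^2n\log^2n .$$

When $B\le\tau$ and $\tau^3\le B^2n$, we have $\tau\le Bn/\tau$. The bounds therefore match up to logarithms on both sides of the threshold. Between the two regimes, $\tau$ grows only by a factor $O(\log^{2/3}n)$, while the regret falls from about $B^{1/3}n^{2/3}$ to about $B^{2/3}n^{1/3}$.

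For an example, take the rule that minimizes $L_{t-1}(W)+\|W\|^2/B^2+\sum_y\ell(Wx_t,y)$. This is multiclass AIOLI with exact losses. Comparing its objective with that of the best matrix in $\Theta_B$ shows that it is a $(1,1+3KB)$-forecaster. Its regret is thus $\Omega(n)$ whenever $B\le cn$.

The theorem also constrains good algorithms. For $B\asymp\log n$, any forecaster with polylogarithmic regret, GAF included, must on some sequence make a forecast that no matrix with excess past loss below $n/\mathrm{polylog}(n)$ would make.

We outline the argument here and give it in full in Appendix B.

*Sketch of proof.* We build six inputs, at each of which only two classes compete. The sum of the six corresponding log-odds is proportional to $2z_3-z_1-z_2$, where $z=Wu$ is the vector of logits at a seventh input $u$. After $\Theta(n)$ rounds on the six inputs, all $\tau$-leaders agree on this quantity up to $O(B\sqrt{\tau/n})$.

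We then present $u$ for $T$ rounds with labels $1$ and $2$, both of which the comparators regard as very unlikely. Their losses are nearly linear in $z$. A mixture could raise both probabilities at once, but a single $\tau$-leader can essentially only trade one for the other. Random labels therefore cost $B\sqrt T$, against a gain of $TB\sqrt{\tau/n}$. The choice $T\asymp n/\tau$ gives the first lower bound.

When $\tau$ is small, a lead of order $\tau/B$ for one label forces every $\tau$-leader to favor that label. Playing the other label at those times gives the second lower bound.

For the upper bounds, we start from the mean of a tempered posterior and move it just enough to match the mixed prediction. The temperature and the move both consume slack. Our construction can afford both once $\tau$ exceeds the threshold. ∎

## 4 Specific settings: virtual labels and small mixtures

### 4.1 Virtual labels with quadratic surrogates

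AIOLI minimizes surrogate losses, so its iterates need not be $\tau$-leaders. We therefore use a second way of measuring how far a forecaster is from being proper.

Suppose that before round $t$ the forecaster picks a map $x\mapsto W_t(x)$, possibly at random, and predicts $\hat p_t=\sigma(W_t(x_t)x_t)$. Let $H_s$ be the Hessian of the loss of round $s$ at $W_s(x_s)$. Then $\|V\|_{H_s}^2=\operatorname{Var}_{\hat p_s}(Vx_s)$, where $\operatorname{Var}_p(z)$ is the variance of $z_k$ under $k\sim p$. Call the forecaster *$\omega$-stable* if
$$\sum_{s<t}\|W_t(x)-W_t(x')\|_{H_s}^2\le\omega\qquad\text{for all }t,x,x'.$$
Proper forecasters are $0$-stable.

**Theorem 2.** *Let $K\ge3$, $d\ge5$ and $B\le\omega\le cn$. There is a distribution of i.i.d. data on which every $\omega$-stable forecaster satisfies $\mathbb ER_n\ge cB\sqrt{n/\omega}$.*

At $\omega=B$, this gives the rate $\sqrt{Bn}$ of Hazan et al. (2014) for a larger class of algorithms.

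**Corollary 3.** *Let $K\ge 3$, $d\ge5$ and $\beta,\lambda>0$. Suppose that*
$$W_t(x)\in\operatorname*{argmin}_W\Big\{\sum_{s<t}\tilde\ell_s(W)+\lambda\|W\|^2+\phi_t(W,x)\Big\},$$
*where $\tilde\ell_s$ is quadratic with Hessian $\beta H_s$, and $\phi_t(\cdot,x)$ is $G$-Lipschitz and may depend on the past. If $\omega=B+2G^2/(\beta\lambda)$ is at most $cn$, then the worst-case regret is at least $cB\sqrt{n/\omega}$.*

*Proof.* The quadratic part of the objective has Hessian $A=2\lambda I+\beta\sum_{s<t}H_s$. Its gradient at $W_t(x)$ has norm at most $G$. Hence $V=W_t(x)-W_t(x')$ satisfies $\|AV\|\le2G$, and so $\langle V,AV\rangle\le2G^2/\lambda$. The forecaster is therefore $\omega$-stable. ∎

The direct extension of AIOLI takes $\phi_t(W,x)=\sum_y\ell(Wx,y)$, for which $G\le K$, with $\beta\asymp1/B$ and $\lambda=1/B^2$. Its regret is $\Omega(\sqrt{n/B})$ whenever $B^3\le cn$. More generally, the regret is $\tilde\Omega(\sqrt n)$ as long as $B$, $G$, $1/\beta$ and $1/\lambda$ are at most polylogarithmic in $n$.

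**Comparison with Agarwal et al. (2022)** FOLKLORE has the form of Corollary 3. For $B\asymp\log n$, it uses $1/\beta,1/\lambda=O(\log n)$ and has regret $O(\log^2n)$. The corollary implies that its linear correction reaches norm $\Omega(\sqrt n/\log^2n)$ on some sequence. Any regularizer that replaces it with the same guarantee must have an equally large Lipschitz constant.

### 4.2 Small mixtures

**Theorem 4.** *(i) Let $K\ge3$, $d\ge2K$ and $\nu\in(0,1)$. If $\tau\le n^{1-\nu}$ and $n$ is large enough in terms of $\nu$ and $K$, then*
$$\mathcal R_n(K-2,\tau)\ge\frac{\nu B}{22K^2}-1,$$
*even on linearly separable data.*

*(ii) If $\tau\ge16B(dK+\log(2n))$, then $\mathcal R_n(2,\tau)\le8dKB\log(3Bn)+3B+1$.*

*(iii) If $K\ge2$ and $\tau\ge8B+2dK$, then $\mathcal R_n(K-1,\tau)\le dK\log(3Bn)+2$.*

The main statement is (i). Parts (ii) and (iii) are short variations on the aggregating forecaster, included to show that (i) is sharp in $B$ and in the number of models.

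Theorems 1 and 4 together explain why the binary case is special. Take $\tau=8B+2dK$ and $B\le cn$. With two classes, one model gives regret $O(\log n)$. With three classes, one model gives $\Omega(n)$ and two models give $O(\log n)$.

## Conclusion and future work

Beyond two classes, a small input-dependent refit of one model cannot replace mixing. Among mixtures of models that fit the past, two remove the polynomial dependence on $n$, and $K-1$ are needed to remove the linear dependence on $B$.

These lower bounds concern the form of the forecast and do not constrain running time. In particular, they leave open whether some other efficient algorithm has a logarithmic dependence on $B$. We also do not know the exact logarithmic factors, the behavior inside the transition window of Theorem 1, or what happens for $d\le4$.

# Supplementary material

## A Notations and relevant equations

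**Elementary bounds** Set $D=dK$. The loss is $\sqrt2$-Lipschitz in the logits, so $0\le\ell(Wx,y)\le3B$ on $\Theta_{2B}$.

Let $\varphi(a)=\log(1+e^a)$. We have $\varphi''\ge1/10$ on $[0,2]$ and $\varphi''\ge1/25$ on $[0,3]$. Together with convexity, this gives
$$\varphi(a+\delta)-\varphi(a)-\varphi'(a)\delta\ge\tfrac1{50}\min\{\delta^2,|\delta|\}\qquad(a\in[1,2],\ \delta\in\mathbb R).\tag{1}$$
By Hölder's inequality,
$$\mathbb ES^4\le4(\mathbb ES^2)^2\quad\Longrightarrow\quad\mathbb E|S|\ge\tfrac12\sqrt{\mathbb ES^2}.\tag{2}$$

**The seven inputs** Let $\kappa=B/5$, and let $e_1,e_2,e_3,u,v$ be orthonormal. Put
$$w_{31}=u+v,\qquad w_{32}=u-v,\qquad w_{12}=v,\qquad w_{ji}=-w_{ij}.$$
For the six ordered pairs $i\ne j$ in $\{1,2,3\}$, define
$$x_{ij}=\tfrac12(e_i+e_j)+\tfrac3{2\kappa}w_{ij},\qquad\pi_{ij}(W)=\langle W_i-W_j,x_{ij}\rangle,$$
where $W_i$ is row $i$ of $W$. These inputs have norm at most $1$. The seventh input is $u$, and we set
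$$h(W)=\tfrac12\langle2W_3-W_1-W_2,u\rangle,\qquad\zeta(W)=\tfrac12\langle W_1-W_2,u\rangle.$$
We have $\pi_{ij}+\pi_{ji}=\frac3\kappa\langle W_i-W_j,w_{ij}\rangle$. When the three such expressions are added, the terms in $v$ cancel, so
$$h(W)=\frac\kappa6\sum_{i\ne j}\pi_{ij}(W)\qquad\text{for every }W.\tag{3}$$

Define the *reduced loss* of $W$ as follows:

- on $(x_{ij},y)$ with $y\in\{i,j\}$, it is $\varphi(\pi_{ij})-\pi_{ij}\mathbf 1[y=i]$;
- on $(u,1)$, it is $h-\zeta$;
- on $(u,2)$, it is $h+\zeta$.

It is obtained by deleting terms from the softmax denominator, so it never exceeds the true loss. Lemma 5 provides comparators $U(a,\zeta)$ for which the two nearly coincide.

Balancing two almost linear losses against a frequent input of scale $1/B$ is an idea of Hazan et al. (2014). Identity (3) is what allows the argument to survive when $W$ is chosen after the input.

**Tempered posteriors** For $r\in\{B,2B\}$ and $\eta>0$, let $P_t$ be the distribution on $\Theta_r$ with density proportional to $e^{-\eta L_{t-1}}$. Let $\bar W_t$ be its mean, and set
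$$M_t(y)=-\frac1\eta\log\mathbb E_{W\sim P_t}e^{-\eta\ell(Wx_t,y)}.$$

## B Main proofs

### Proof of Theorem 1 (i)

We construct a random sequence that does not depend on the forecaster's actions. A lower bound on the expected regret then holds for some fixed sequence.

**The data.** Let $N=\lfloor n/12\rfloor$, $q=\varphi'(2)$ and $f(a)=\varphi(a)-qa$. In the first phase, each $x_{ij}$ is presented $N$ times. Labels are independent, equal to $i$ with probability $q$ and to $j$ otherwise. Let $qN+Z_{ij}$ be the number of labels $i$ at $x_{ij}$. Since $q(1-q)\le1/9$, Markov's inequality shows that
$$\mathcal E=\Big\{\sum_{i\neq j}|Z_{ij}|\le4\sqrt N\Big\}$$
has probability at least $1/2$.

If $\mathcal E$ occurs, a second phase presents $u$ for $T\le N/(2\kappa)$ rounds. Let $S_k$ be the number of labels $1$ minus the number of labels $2$ in its first $k$ rounds. Put $\bar S=\lceil16\tau/\kappa\rceil$, so that $\kappa\bar S\le17\tau$.

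- If $|S_k|<\bar S$, the next label is uniform on $\{1,2\}$.
- If $|S_k|=\bar S$, the next label is the one that decreases $|S_k|$. We call such a round *forced*.

Let $F$ be the number of forced rounds. All remaining rounds have input $0$ and do not affect the regret.

**Step 1: the best comparator.** Assume $\mathcal E$, and consider the time at which $k$ rounds of the second phase have been played. Let $g_k(a)=Nf(a)+k\kappa a/6$. By (3), the cumulative reduced loss of $W$ is
$$Q_k(W)-S_k\zeta(W),\qquad\text{where}\quad Q_k(W)=\sum_{i\ne j}\big[g_k(\pi_{ij})-Z_{ij}\pi_{ij}\big].$$
The minimizer $a_k$ of $g_k$ solves $\varphi'(a_k)=q-k\kappa/(6N)$. Hence $0\le2-a_k\le2k\kappa/N\le1$.

Put $Q_k^*=6g_k(a_k)-a_k\sum Z_{ij}$. By Lemma 5, applied to $U(a_k,\pm\kappa/2)$, the smallest cumulative loss in $\Theta_B$ is at most
$$Q_k^*-\tfrac\kappa2|S_k|+1.\tag{4}$$

**Step 2: the $\tau$-leaders.** Let $W$ be a $\tau$-leader at this time, and let $\delta=\max_{i\ne j}|\pi_{ij}(W)-a_k|$. By (1),
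$$Q_k(W)-Q_k^*\ge\tfrac N{50}\min\{\delta^2,\delta\}-4\sqrt N\delta.\tag{5}$$

Discard $|S_k|$ rounds of the second phase that carry the majority label. True losses are non-negative, so the cumulative loss of $W$ is at least
$$Q_k(W)-|S_k|h(W)\ge Q_k(W)-17\tau(2+\delta).$$
Combining this with (4) and (5) gives
$$\tfrac N{50}\min\{\delta^2,\delta\}\le(4\sqrt N+17\tau)\delta+36\tau .$$
If $\delta>1$, then $N/50\le4\sqrt N+53\tau$, which is false for $100\le\tau\le cn$ and $c$ small. So $\delta\le1$. Using $4\sqrt N\delta\le N\delta^2/100+400$, we obtain $\delta\le76\sqrt{\tau/N}$. By (3),
$$h(W)\ge\kappa a_k-76\kappa\sqrt{\tau/N}.\tag{6}$$

For $\delta\le1$, the right side of (5) is at least $-200$. Comparing the reduced loss of $W$ with (4) now yields
$$S_k\zeta(W)\ge\tfrac\kappa2|S_k|-\tau-201\ge\tfrac\kappa2|S_k|-4\tau.$$
In particular,
$$\operatorname{sign}(S_k)\,\zeta(W)\ge\kappa/4\qquad\text{when }|S_k|=\bar S.\tag{7}$$

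**Step 3: the regret.** In an unforced round, the expected loss of the chosen matrix $W$ is at least $h(W)$. In a forced round, its loss is at least $h(W)+\kappa/4$ by (7). Given $\mathcal E$, the expected loss of the second phase is therefore, by (6), at least
$$\kappa\sum_{k<T}a_k+\tfrac\kappa4\mathbb EF-76\kappa T\sqrt{\tau/N}.$$

On the comparator side, $6g_{k+1}(a_{k+1})\le6g_{k+1}(a_k)=6g_k(a_k)+\kappa a_k$. With the bound on $2-a_T$, this gives
$$Q_T^*\le Q_0^*+\kappa\sum_{k<T}a_k+8\kappa T/\sqrt N.$$
Outside $\mathcal E$, the comparator $U(2,0)$ has loss at most $Q_0^*+1$ in the first phase. Finally, $\mathbb EQ_0^*=6Nf(2)$ is the entropy of the labels of the first phase, so it is at most the forecaster's expected loss in that phase.

Let $\Gamma=\mathbb E|S_T|+2\mathbb EF$, computed given $\mathcal E$. From (4) with $k=T$, we conclude that
$$\mathbb ER_n\ge\mathbb P(\mathcal E)\,\kappa\Big(\frac\Gamma8-84T\sqrt{\frac\tau N}\Big)-1 .$$
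By Lemma 6, $\Gamma\ge\max\{\sqrt T/2,\ T\kappa/(17\tau)\}$. We make two choices of $T$.

- For $T=\lfloor10^{-7}N/\tau\rfloor$, the parenthesis is at least $\sqrt T/32$.
- For $T=\lfloor N/(2\kappa)\rfloor$ and $\tau^3\le cB^2n$, it is at least $T\kappa/(272\tau)$.

For $c$ small, the rounding and the term $-1$ affect only the constants. This proves both bounds. ∎

### Proof of Theorem 1 (ii)

**First bound.** Assume $\tau\ge6DB$. Take $r=B$ and $\eta=2D/\tau\le1/(3B)$, and play $\bar W_t$. It is a $\tau$-leader by Lemma 7.

The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $M_t(y)\ge(1-3B\eta/2)\,\mathbb E_{P_t}\ell(Wx_t,y)$. By convexity, $\ell(\bar W_tx_t,y)\le(1+3B\eta)M_t(y)$. Lemma 7 and $L_n^*\le n\log K$ then yield
$$R_n\le\frac{6DBn\log K}\tau+\tau\log(3Bn)+2.$$

**Second bound.** Take $r=2B$ and
$$\Lambda=2\log(nK),\qquad\rho=\sqrt{\frac\tau{32Kn}}\le\frac18,\qquad\eta=\frac\rho{12B\Lambda}.$$
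The assumption $\tau^3\ge CB^2n\log^2n$ ensures that $4D/\eta\le\tau/2$. We exhibit a $\tau$-leader whose loss is at most $M_t(y)+1/n$ for every $y$. Lemma 7 then bounds the regret by $2+\frac D\eta\log(3Bn)$, which is the claim.

Drop the index $t$. If $x=0$, the matrix $\bar W$ works, so assume $x\ne0$.

*The forecast.* Put $p=\sigma(\bar Wx)$, $\ell_y=-\log p_y$ and $\epsilon=\rho\|x\|/\Lambda$. For $W\sim P$, let $X_y=\ell(Wx,y)-\ell_y$. Then $|X_y|\le6B\|x\|=\epsilon/(2\eta)$. The mean $J=\mathbb EX_y$ is non-negative. It does not depend on $y$, because the part of the loss that depends on $y$ is linear in $W$. From $e^{-z}\le1-z+z^2$ on $[-1,1]$, we get
$$M(y)\ge\ell_y+J-\eta\,\mathbb EX_y^2.\tag{8}$$

We bound the second moments in two ways. Since $X_y\ge-\ell_y$, we have $\mathbb E|X_y|\le J+2\ell_y$. Also $\sum_yp_ye^{-X_y}=1$, and $e^{-z}-1+z\ge z^2/(2+|z|)$ for all real $z$. These facts give, respectively,
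$$\eta\,\mathbb EX_y^2\le\frac J2+\epsilon\ell_y,\qquad\sum_yp_y\,\mathbb EX_y^2\le7BJ.\tag{9}$$

Define
$$\delta_y=\begin{cases}\epsilon\ell_y&\text{if }\ell_y>\Lambda,\\ \min\{\epsilon\ell_y,\ \eta\,\mathbb EX_y^2\}&\text{otherwise.}\end{cases}$$
In both cases, $\eta\,\mathbb EX_y^2\le\delta_y+J/2$ by (9). In the first case, $p_ye^{\delta_y}\le e^{-\Lambda/2}=1/(nK)$. In the second, $\delta_y\le1$, so $e^{\delta_y}\le1+2\eta\,\mathbb EX_y^2$. Hence
$$\sum_yp_ye^{\delta_y}\le1+14\eta BJ+\frac1n\le1+\frac J2+\frac1n.$$
By (8), the forecast $\hat p_y\propto p_ye^{\delta_y}$ satisfies
$$-\log\hat p_y\le\ell_y-\delta_y+\frac J2+\frac1n\le M(y)+\frac1n.$$

*The matrix.* Let $\Delta$ have rows $(\delta_y-\epsilon\ell_y)x/\|x\|^2$. Since $|\delta_y-\epsilon\ell_y|\le\epsilon\Lambda$, we have $\|\Delta\|\le\sqrt K\rho$. For $\theta\in[-1,1]$, put
$$W(\theta)=(1-\theta\epsilon)\bar W+\theta\Delta,\qquad g(\theta)=L_{t-1}(W(\theta)).$$
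Then $\sigma(W(1)x)=\hat p$, and it remains to bound $g(1)$.

The derivative of the path can be written as $W'(\theta)=(\Delta-\epsilon W(\theta))/(1-\theta\epsilon)$. Moreover, $\operatorname{Var}_{\sigma(z)}(z)\le\sum_k\sigma(z)_k\log^2\sigma(z)_k\le K$ for every $z$. Therefore
$$g''(\theta)=\sum_{s<t}\operatorname{Var}_{\sigma(W(\theta)x_s)}\big(W'(\theta)x_s\big)\le8n(K\rho^2+K\epsilon^2)\le\tau/2,$$
and so $g(1)\le2g(0)-g(-1)+\tau/2$.

Let $L_{\min}=\min_{\Theta_{2B}}L_{t-1}$. Lemma 7 gives $g(0)\le L_{\min}+2D/\eta$. Since $\|W(-1)\|\le3B$, the midpoint of $W(-1)$ and a minimizer over $\Theta_B$ lies in $\Theta_{2B}$. By convexity, $g(-1)+L_{t-1}^*\ge2L_{\min}$. Altogether,
$$g(1)\le L_{t-1}^*+4D/\eta+\tau/2\le L_{t-1}^*+\tau.\qquad∎$$

### Proof of Theorem 2

**The data.** Let $\varepsilon=10^{-9}/\omega$ and $\mu=\varepsilon\kappa\le10^{-9}$. Let $q=\varphi'(1)+\mu/(1-\varepsilon)$ and $f(a)=\varphi(a)-qa$.

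With probability $\varepsilon$, the input is $u$ and the label is uniform on $\{1,2\}$. Otherwise the input is a uniformly chosen $x_{ij}$, with label $i$ with probability $q$ and label $j$ otherwise.

Put $\ell_0=(1-\varepsilon)f(1)+\mu$. Let $S$ be the number of examples $(u,1)$ minus the number of examples $(u,2)$. For $c$ small, $\varepsilon n\ge1$, so $\mathbb ES^2=\varepsilon n$ and $\mathbb ES^4\le4(\varepsilon n)^2$. Using (2) and the better of the two comparators $U(1,\pm\kappa/2)$, we get
$$\mathbb EL_n^*\le n\ell_0-\tfrac\kappa4\sqrt{\varepsilon n}+1.\tag{10}$$

**One round.** Condition on the past and on the map $W_t(\cdot)$. Put
$$a_{ij}=\pi_{ij}(W_t(x_{ij}))-1,\qquad b_{ij}=\pi_{ij}(W_t(u))-1,$$
and let $\bar a,\bar b$ be their averages over the six pairs. Let $r_{ij}$ be the mass that the forecast at $x_{ij}$ gives to $\{i,j\}$.

The expected loss at $x_{ij}$ equals $f(1+a_{ij})-\log r_{ij}$. By (3), the expected loss at $u$ is at least $\max\{0,\kappa(1+\bar b)\}$. Let $E_t$ be the conditional expected loss of the round minus $\ell_0$. Since $f'(1)=-\mu/(1-\varepsilon)$, inequality (1) gives
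$$E_t\ge\frac1{12}\sum_{i\ne j}\Big[\frac{\min\{a_{ij}^2,|a_{ij}|\}}{50}-\log r_{ij}\Big]+\mu\big(\max\{\bar b,-1\}-\bar a\big).$$

Let $\alpha=\max|a_{ij}|$. Call the round *good* if $\alpha\le1$ and all $r_{ij}\ge1/2$. There are three cases.

- If $\alpha>1$, then $E_t\ge\alpha/600-2\mu\alpha\ge0$.
- If $\alpha\le1$ and some $r_{ij}<1/2$, then $E_t\ge(\log2)/12-2\mu\ge0$.
- In a good round, $E_t\ge-\mu\sum_{i\ne j}\min\{2,|a_{ij}-b_{ij}|\}$.

**Summing over good rounds.** Let $N_{ij}(t)$ count the good rounds $s<t$ with $x_s=x_{ij}$. In each of them $\hat p_{s,i}\hat p_{s,j}\ge1/40$, so $\|V\|_{H_s}^2\ge\pi_{ij}(V)^2/40$ for every $V$. Stability gives $N_{ij}(t)(a_{ij}-b_{ij})^2\le40\omega$, and hence
$$\min\{2,|a_{ij}-b_{ij}|\}\le9\sqrt{\frac{\omega}{1+N_{ij}(t)}}.$$
Whether round $t$ is good is determined before $x_t$ is drawn, and $x_t=x_{ij}$ has probability at least $1/12$. Thus
$$\mathbb E\sum_{t\text{ good}}\frac1{\sqrt{1+N_{ij}(t)}}\le12\,\mathbb E\sum_{t\text{ good}}\frac{\mathbf 1[x_t=x_{ij}]}{\sqrt{1+N_{ij}(t)}}\le24\sqrt n.$$
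It follows that $\mathbb E\sum_tE_t\ge-1300\mu\sqrt{\omega n}$. With (10),
$$\mathbb ER_n\ge\kappa\sqrt{\varepsilon n}\,\big(\tfrac14-1300\sqrt{\varepsilon\omega}\big)-1\ge\tfrac\kappa8\sqrt{\varepsilon n}-1\ge\tfrac\kappa{16}\sqrt{\varepsilon n}.\qquad∎$$

### Proof of Theorem 4

**(i)** In this proof, $\gamma=\log(nK)$ and $\kappa=B/(8K)\ge7\gamma$. Let $e_1,\dots,e_K,u,v_1,\dots,v_{K-1}$ be orthonormal. For all distinct $j,k<K$, consider the triples
$$(K,j,u+v_j),\qquad(K,k,u-v_j),\qquad(j,k,v_j).\tag{11}$$
Each triple $(i,i',w)$ yields two examples:
$$\Big(\tfrac12(e_i+e_{i'})+\tfrac\gamma\kappa w,\ i\Big),\qquad\Big(\tfrac12(e_i+e_{i'})-\tfrac\gamma\kappa w,\ i'\Big).$$
The first $n-1$ rounds cycle through these examples, so each appears at least $N=\lfloor(n-1)/(6K^2)\rfloor$ times. The last example is $(u,y)$, with $y$ uniform on $\{1,\dots,K-1\}$.

*The comparator.* Given $y$, let $b_y=1$, and let $b_k=-4$ for the other $k<K$. Define a matrix $Y$ by $Y_K=0$ and
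$$Y_k=b_ku+(b_k+1)\Big(\sum_{j\ne k}v_j-v_k\Big),\qquad k<K.$$
On the three triples in (11), $\langle Y_i-Y_{i'},w\rangle$ equals $1$, $1$ and $-b_j-b_k-2\ge1$. Also $\|Y\|\le4K$, and $|\langle Y_l,w\rangle|\le7$ for every class $l$.

The matrix with rows $30\gamma e_l+\kappa Y_l$ has norm at most $30\gamma\sqrt K+4K\kappa\le B$. On each of the $n$ examples, its logit for the correct label exceeds all others by at least $\gamma$. Each loss is thus at most $1/n$, and $L_{n-1}^*\le L_n^*\le1$.

*The forecaster.* Let $W\in\mathcal C_n(\tau)$. For $n$ large, its loss on each repeated example is at most $(\tau+1)/N\le\frac12n^{-\nu/2}$. Its logit for the correct label therefore exceeds every other by at least $\frac\nu2\log n\ge\nu\gamma/4$.

Adding these inequalities for the two examples of a triple gives $\langle W_i-W_{i'},w\rangle\ge\nu\kappa/4$. Adding over the three triples in (11) gives
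$$\langle2W_K-W_j-W_k,u\rangle\ge\tfrac34\nu\kappa\qquad\text{for all distinct }j,k<K.$$
Hence $\sigma(Wu)_k>e^{-3\nu\kappa/8}$ for at most one $k<K$. A mixture of $K-2$ such models gives probability at most $e^{-3\nu\kappa/8}$ to one of the $K-1$ possible labels. Its expected loss in the last round is at least $3\nu\kappa/(8K)\ge\nu B/(22K^2)$. All its other losses are non-negative, which proves (i).

**(ii)** We let the gain from averaging pay for a variance term, in the spirit of van der Hoeven et al. (2022). Take $r=B$ and $\eta=1/(8B)$. Draw two independent matrices from $P_t$ and average their forecasts. If $\ell,\ell'\in[0,3B]$ are their losses on $y_t$, the average has loss
$$\frac{\ell+\ell'}2-\log\cosh\frac{\ell-\ell'}2.$$
Since $\log\cosh z\ge z^2/(2+2|z|)$, its expectation is at most $\mathbb E\ell-\eta\operatorname{Var}\ell$. This is at most $M_t(y_t)$, by $e^{-z}\le1-z+z^2$ applied to $z=\eta(\ell-\mathbb E\ell)$.

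If a draw falls outside $\mathcal C_t(\tau)$, replace it by a minimizer of $L_{t-1}$ over $\Theta_B$. By Lemma 7, this happens with probability at most $1/n$ per round, so it adds at most $3B$ to the expected total loss. The last inequality of Lemma 7 concludes.

**(iii)** Take $r=B$ and $\eta=1$, and let $\mathcal S=\mathcal C_t(\tau)\cap\Theta_B$. Predict $\hat p_t=\mathbb E_{P_t}[\sigma(Wx_t)\mid W\in\mathcal S]$. By Lemma 7, $P_t(\mathcal S^c)\le e^{-4B}\le e^{-3B}/(n+1)$. Hence
$$\hat p_{t,y}\ge e^{-M_t(y)}-P_t(\mathcal S^c)\ge\tfrac n{n+1}e^{-M_t(y)},$$
and Lemma 7 gives the stated regret.

It remains to count the models. The Fenchel–Bunt theorem (see Eggleston, 1958) states that every point in the convex hull of a connected subset of $\mathbb R^k$ is a convex combination of at most $k$ points of that subset. The set $\{\sigma(Wx_t):W\in\mathcal S\}$ is compact and connected, because $\mathcal S$ is compact and convex. It lies in an affine space of dimension $K-1$, and its convex hull contains $\hat p_t$. So $K-1$ models suffice. ∎

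## C Technical lemmas

The first lemma shows that comparators can move $\zeta$ freely while keeping all six log-odds fixed. We use the notation of Appendix A.

**Lemma 5.** *For $a\in[1,2]$ and $|\zeta|\le\kappa/2$, there is $U=U(a,\zeta)\in\Theta_B$ with $\zeta(U)=\zeta$ and $\pi_{ij}(U)=a$ for all six pairs. On each example with a reduced loss, the true loss of $U$ exceeds its reduced loss by at most $1/n$.*

*Proof.* Let all rows beyond the third vanish, and set
$$\begin{aligned}U_1&=2\kappa e_1+(\kappa-\kappa a+\zeta)u+(\kappa a/3-\zeta)v,\\U_2&=2\kappa e_2+(\kappa-\kappa a-\zeta)u-(\kappa a/3+\zeta)v,\\U_3&=2\kappa e_3+\kappa u.\end{aligned}$$
Then $\zeta(U)=\zeta$. Also $\langle U_i-U_j,e_i+e_j\rangle=0$ and $\langle U_i-U_j,w_{ij}\rangle=2\kappa a/3$, so $\pi_{ij}(U)=a$.

Every row satisfies $|\langle U_l,u\rangle|\le3\kappa/2$ and $|\langle U_l,v\rangle|\le7\kappa/6$. This gives $\|U\|^2\le23\kappa^2\le B^2$.

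At $x_{ij}$, the logits of $i$ and $j$ are at least $\kappa-4$, and all others are at most $4$. At $u$, the logit of class $3$ is $\kappa$, and all others are at most $\kappa/2$. In both cases, the deleted logits lie at least $\kappa/2$ below the retained ones. The two losses thus differ by at most $Ke^{-\kappa/2}\le1/n$. ∎

The next lemma concerns the walk in the proof of Theorem 1 (i).

**Lemma 6.** $\ \mathbb E|S_T|+2\mathbb EF\ge\max\{T/\bar S,\ \sqrt T/2\}$.

*Proof.* An unforced step increases $S_k^2$ by $1$ in expectation, and a forced step changes it by $1-2\bar S$. Hence
$$T=\mathbb ES_T^2+2\bar S\,\mathbb EF\le\bar S\,(\mathbb E|S_T|+2\mathbb EF).$$
For the other bound, generate the walk from fair signs $\xi_1,\dots,\xi_T$, overridden in forced rounds. Then $|\sum_k\xi_k|\le|S_T|+2F$, and (2) applies to $\sum_k\xi_k$. ∎

The last lemma collects standard volume estimates, of the kind used by Hazan et al. (2007) and Foster et al. (2018).

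**Lemma 7.** *Let $L_{\min}=\min_{\Theta_r}L_{t-1}$. Then*
$$L_{t-1}(\bar W_t)\le L_{\min}+\frac{2D}\eta,\qquad P_t(L_{t-1}>L_{\min}+\tau)\le2^De^{-\eta\tau/2},$$
$$\sum_{t=1}^nM_t(y_t)\le L_n^*+1+\frac D\eta\log(3Bn).$$

*Proof.* Let $\psi=\eta(L_{t-1}-L_{\min})$, and let $W^*\in\Theta_r$ satisfy $\psi(W^*)=0$. By convexity, $\psi(\frac{W+W^*}2)\le\psi(W)/2$. A change of variables gives $\int_{\Theta_r}e^{-\psi/2}\le2^D\int_{\Theta_r}e^{-\psi}$, that is, $\mathbb E_{P_t}e^{\psi/2}\le2^D$. The first two claims follow from the inequalities of Jensen and Markov.

The sum in the third claim telescopes to $-\frac1\eta\log\mathbb Ee^{-\eta L_n(W)}$, with $W$ uniform on $\Theta_r$. Let $U$ minimize $L_n$ over $\Theta_B$, and let $\epsilon=1/(3Bn)$. The set $(1-\epsilon)U+\epsilon\Theta_r$ lies in $\Theta_r$ and has relative volume $\epsilon^D$. On this set, convexity gives $L_n\le L_n^*+3Bn\epsilon=L_n^*+1$. ∎
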